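# A Sharp Limit for Safe Screening of Sparse Logistic Regression from Moments and Other Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The Slores rule of Wang, Zhou, Liu, Wonka and Ye safely discards features of an $\ell_1$ regularized logistic regression using only inner products of the data. For the Lasso, inner products determine the whole solution. In this paper, we show that the logistic loss is very different, and we determine how much information a safe rule needs. Let the entries lie in $[-1,1]$ and let $\lambda\ge t\lambda_{max}$, with $t$ fixed. To discard even those features that are orthogonal to the entire dual path, moments of order

$$k^*=(1+o(1))\,\frac{\kappa(t)}{\pi}\,\frac{\log(1/\lambda)}{\lambda}\qquad(\lambda\to0)$$

are necessary and sufficient. The constant is explicit: $\kappa(t)=W(1/e)=0.278\ldots$ for $t\le0.435$, where $W$ is the Lambert function. Slightly below $k^*$, there is a data set on which every safe rule discards nothing. Slightly above it, one rule discards every inactive feature that is not nearly tight. Replacing moments by other sums over the samples does not help: with $p$ features, $p^{(1+o(1))k^*}$ sums are needed as $p\to\infty$. Finally, on balanced data and for small $\lambda$, no fixed order improves the guarantee of Slores for these features by a factor larger than $2.36$.

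## 1 Introduction

Logistic regression (LR) with an $\ell_1$ penalty is a standard tool for classification with many features. A screening rule removes features before the problem is solved. It is called safe if it removes only features whose optimal coefficients are zero. Safe rules were introduced by El Ghaoui et al. [2]. The strong rules [3] give up this guarantee in order to discard more.

Slores [1] encloses the dual solution of LR in a ball cut by two linear constraints. Later work refined the enclosure through variational inequalities [4] and duality gaps [5]. The SFER ball [6] lies inside the Slores ball, and the RYU framework [7] contains or improves the earlier general ball constructions. When started from $\lambda_{max}$, Slores and these ball tests read the data only through means and inner products. These are sums over the samples, so they can be accumulated in one scan and merged across sites. The cited results do not say how much more a rule could discard if it knew the whole Gram matrix, higher moments, or better chosen sums.

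Two lines of work outside screening are closest to this question. Huggins et al. [8] use moments as approximate sufficient statistics for LR. Under a lower bound on the Hessian, they bound the error of the fitted coefficients by the square root of a polynomial approximation error. Dagan and Feldman [9] prove exponential lower bounds for fitting certain convex linear models from non-adaptive statistical queries with inexact answers. Space lower bounds for approximating the logistic loss at every parameter are also known [10]. To our knowledge, none of these results limits a screening rule that receives exact sums or identifies the order required.

In this paper, we answer the question with matching bounds. Theorem 8 locates the critical order of moments, including its leading constant, and shows that moments are asymptotically the best sums to collect. Theorem 10 shows that, at any fixed order, the worst-case guarantee of Slores is within a factor $2.36$ of the best possible, and that of SFER is within a factor $1.34$. The obstruction comes from a small fraction of samples in the nearly linear part of the loss. They can carry large moments while contributing little to the gradient. To match this obstruction from above, we prove a stability bound that has no square-root loss and needs no Hessian assumption.

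## 2 Basics and Motivations

In this section, we recall the optimality conditions and define the rules under study. A *data set* $D$ is a finite multiset of samples $({\bf x}_i,b_i)\in[-1,1]^p\times\{\pm1\}$, $i=1,\dots,m$. It has $m^+\ge1$ positive and $m^-\ge1$ negative labels, and it is *balanced* if $m^+=m^-$. We write $E_D$ for the average over $D$, and $\sigma_j$ for the standard deviation of feature $j$ under $E_D$. The problem is

$$\min_{\beta,c}\ E_D\log\big(1+e^{-bz({\bf x})}\big)+\lambda\|\beta\|_1,\qquad z({\bf x})=\langle\beta,{\bf x}\rangle+c.\tag{LRP$_\lambda$}$$

Let $\phi(u)=\frac12\tanh\frac u2$ and $\vartheta(u)=\frac12-\phi(u)=1/(1+e^u)$. We will use

$$\tfrac14e^{-|u|}\le\phi'(u)\le\tfrac14,\qquad |(\log\phi')'(u)|\le1.\tag{1}$$

The dual solution is unique and equals $[\theta^*_\lambda]_i=\vartheta(b_iz({\bf x}_i))$ for an optimal $z$; see [1, 14]. With $\bar{\bf x}^j=(b_ix_{ij})_i$, define

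$$G_j(D)=\tfrac1m\langle\theta^*_\lambda,\bar{\bf x}^j\rangle=E_D\big[(\tfrac b2-\phi(z))x_j\big].$$

The KKT conditions, which are necessary and sufficient, read

$$E_D[\tfrac b2-\phi(z)]=0,\qquad \|G\|_\infty\le\lambda,\qquad\langle G,\beta\rangle=\lambda\|\beta\|_1.\tag{2}$$

Let $\theta_0$ equal $m^-/m$ on positive samples and $m^+/m$ on negative samples. Then $\lambda_{max}=\max_j\frac1m|\langle\theta_0,\bar{\bf x}^j\rangle|$. We use two consequences of (2).

- **(R1)** If $|G_j(D)|<\lambda$, then $\beta_j=0$ in every solution.
- **(R2)** Let $\theta$ be the dual solution after feature $j$ is deleted. If $|\langle\theta,\bar{\bf x}^j\rangle|>m\lambda$, then $\beta_j\ne0$ in every solution.

For (R2), note that a solution with $\beta_j=0$ would solve the reduced problem. Its dual solution would be $\theta$, which violates (2).

A *rule with $N$ sums* fixes functions $\psi_1,\dots,\psi_N$ of one sample. It then chooses which features to discard from $m$ and the exact values $\sum_i\psi_a({\bf x}_i,b_i)$, with unlimited computation. The functions may depend on $p$ and $\lambda$, but not on $m$ or the data. We require them to be rational at rational points. Otherwise, one function with rationally independent values could encode any rational data set. The rule is *safe* if, on every data set, each discarded feature has coefficient zero in every solution.

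A *rule of order $k$* uses the functions ${\bf x}^\alpha$ and $b\,{\bf x}^\alpha$, for all monomials of degree at most $k$. We write $D\equiv_kD'$ when these sums agree. Slores, with its recommended choice $\lambda_0=\lambda_{max}$, has order two.

A feature is *null* if $\langle\theta^*_{\lambda'},\bar{\bf x}^j\rangle=0$ for every $\lambda'>0$. Null features have the largest possible slack in (R1) along the whole path, so they should be the easiest to discard.

Throughout, $t\in(0,1)$ is fixed. We set

$$\kappa=\kappa(t)=\max_{t\le\rho\le1}\ \frac\rho2\log\frac{2-\rho}{\rho},\qquad B=\frac{\kappa}{\lambda}.\tag{3}$$

Equivalently, $\kappa=u_t\vartheta(u_t)$ with $u_t=\min\{1+W(1/e),\ \log\frac{2-t}t\}$. In particular, $\kappa<0.28$, $0<u_t<1.28$ and $\vartheta(u_t)\ge t/2$. When $\lambda\ge t\lambda_{max}$, a small $\lambda$ means that each feature's covariance with the label is small compared with the bound on the entries.

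## 3 Estimating the Dual Solution from Moments

In this section, we show how accurately moments determine $G_j$. The first lemma bounds the range of the fitted scores. Its starting point is the variational inequality of [4]. All lemmas are proved in the appendix.

**Lemma 1.** *If $\lambda\ge t\lambda_{max}$, then every solution of (LRP$_\lambda$) satisfies $\|\beta\|_1\le B$.*

The poles of $\phi$ nearest to the real axis are $\pm\mathrm i\pi$. Approximating $\phi$ within $\eta$ on an interval of radius $B$ therefore takes degree about $\frac B\pi\log\frac1\eta$. A uniform approximation combined with strong convexity would determine $G_j$ only to about $\sqrt\eta$, which would double the order. We avoid this by making the error proportional to the curvature $\phi'$, up to a small additive term.

**Lemma 2.** *Let $c\in\mathbb R$ and $\eta\in(0,1)$, and let $L\ge1$ be an integer with $L+\log\frac1\eta\le B$. There is a real polynomial $Q$ of degree at most $\frac B\pi\log\frac1\eta+15B(1+\log L)$ such that*

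$$|\phi(z)-Q(z)|\le\eta\,\big(\phi'(z)+e^{-L}\big)\qquad\text{for }|z-c|\le B.$$

**Theorem 3.** *Let $e^{-B/4}\le\eta\le\frac18$ and $L=\lceil\log(B/\eta)\rceil$, and let*

$$k\ge\tfrac B\pi\log\tfrac1\eta+15B(1+\log L)+1.$$

*If $D$ satisfies $\lambda\ge t\lambda_{max}$ and $D'\equiv_kD$, then $|G_j(D)-G_j(D')|\le4\eta\sigma_j$ for every $j$.*

*Proof.* The two data sets share $m^\pm$, $\lambda_{max}$, and all means and variances. Let $(\beta,c)$ and $(\beta',c')$ be their solutions, with score functions $z,z'$ and correlation vectors $G,G'$. Put $\Delta=z'-z$.

By (2), $E_D\phi(z)=\phi(c_0)$, where $c_0=\log(m^+/m^-)$. By Lemma 1, $|z-c|\le B$ on the cube, and hence $|c-c_0|\le B$. The same holds for $z'$. Thus $|\Delta|\le4B$ on the cube.

Since the first moments agree, (2) gives

$$0\le\langle G'-G,\beta'-\beta\rangle=E_D[\phi(z)\Delta]-E_{D'}[\phi(z')\Delta].$$

Let $w=|\phi(z')-\phi(z)|$ and $J=w|\Delta|=(\phi(z')-\phi(z))\Delta$. It follows that

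$$E_{D'}J\le(E_D-E_{D'})[\phi(z)\Delta],\qquad E_DJ\le(E_D-E_{D'})[\phi(z')\Delta].\tag{4}$$

The assumption on $\eta$ forces $B\ge8$, so $L+\log\frac1\eta\le1+\log B+B/2\le B$. Apply Lemma 2 with centers $c$ and $c'$, and write $R=\phi(z)-Q(z)$ and $\tilde R=\phi(z')-\tilde Q(z')$ for the remainders. Both $Q(z)\Delta$ and $\tilde Q(z')\Delta$ have degree at most $k$ in ${\bf x}$, so $E_D-E_{D'}$ annihilates them. With $E=E_D+E_{D'}$, (4) yields

$$EJ\le E\big[(|R|+|\tilde R|)|\Delta|\big].\tag{5}$$

By (1),

$$w\ge\phi'(z)(1-e^{-|\Delta|})\ge\phi'(z)\frac{|\Delta|}{1+|\Delta|}.$$

Hence $\phi'(z)|\Delta|\le w+J$, and likewise $\phi'(z')|\Delta|\le w+J$. We also have $w^2\le J/4$ and $e^{-L}|\Delta|\le4\eta$. Therefore, at every point of the cube,

$$(|R|+|\tilde R|)|\Delta|\le2\eta(w+J)+8\eta^2\le\eta\sqrt J+\tfrac J4+8\eta^2\le\tfrac J2+9\eta^2.$$

Since $E$ has total mass two, (5) gives $EJ\le36\eta^2$, and so $E_{D'}w^2\le9\eta^2$.

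Let $\tilde x_j=x_j-E_Dx_j$. By the first equation in (2) and the matching of moments,

$$G_j-G_j'=E_{D'}[(\phi(z')-\phi(z))\tilde x_j]+(E_{D'}-E_D)[R\,\tilde x_j].$$

The first term is at most $3\eta\sigma_j$ in absolute value, by Cauchy–Schwarz. The second is at most $\eta\sigma_j$, because $|R|\le\eta/2$. ∎

## 4 Constructing Indistinguishable Data Sets

In this section, we build data sets that give the same sums but have different supports. We first construct a signed measure in one variable. We then turn it into a pair of multisets, and finally embed the pair in a logistic regression. The first step uses the familiar duality between moment matching and polynomial approximation; see, e.g., [11].

For a scale $\Gamma\ge10$ and an integer $k\ge1$, put

$$\eta_0=\tfrac14\exp(-\pi k/\Gamma-4\pi).\tag{6}$$

**Lemma 4.** *There is a signed measure $\mu$ on $[-1,1]$, with at most $k+4\Gamma$ atoms, that annihilates all polynomials of degree at most $k$ and satisfies*

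$$\int\phi(\Gamma s)\,d\mu\ge\eta_0,\qquad\int(1+\Gamma|s|)\,d|\mu|=1.$$

The weight $1+\Gamma|s|$ bounds how much these samples will disturb the optimality conditions. Controlling it is what lets the constructed solution have norm close to $B$.

Let ${\bf v}\in\{0,\pm1\}^q$ have an even number $n\ge2$ of nonzero entries, and write $s({\bf y})=\langle{\bf v},{\bf y}\rangle/n$. Two nonempty multisets $A_+,A_-\subset[-1,1]^q$ of equal size form an *$\eta$-pair* at scale $\Gamma$ if

$$\sum_{A_+}\phi(\Gamma s)-\sum_{A_-}\phi(\Gamma s)\ \ge\ \eta\sum_{A_+\cup A_-}(1+\Gamma|s|).\tag{7}$$

Unions and sums count multiplicities. The pair *matches* a function $F$ if $\sum_{A_+}F=\sum_{A_-}F$.

**Lemma 5.** *For $q=2$ and ${\bf v}=(1,1)$, there is an $\frac{\eta_0}4$-pair that matches every polynomial of degree at most $k$ and has $|A_\pm|\le18\Gamma(k+4\Gamma)^3/\eta_0$.*

To match arbitrary functions, we lift $\mu$ to a mixture of product measures, as in [9]. We then hide the relevant coordinates among many others, as in Sherstov's pattern matrix method [12]. A final projection makes the matching exact.

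**Lemma 6.** *Let $n$ be even with $q\ge n\ge(4\Gamma/\eta_0)^2$. Let $F_1,\dots,F_{N'}$ be rational-valued functions on $\{\pm1\}^q$, and suppose that*

$$(N'+1)(n/q)^{k+1}\le\big(\eta_0/(2\Gamma)\big)^2.$$

*Then, for some ${\bf v}$ with $n$ nonzero entries, there is an $\frac{\eta_0}4$-pair in $\{\pm1\}^q$ that matches every $F_a$.*

**Lemma 7.** *Let $B\ge100$, let $1/h\ge10$ be an integer, and put*

$$\Gamma=(1-3h)B,\qquad \alpha=\frac{1-3h}{1-2h},\qquad c_1=\kappa u_t\phi'(u_t).$$

*Let $\sigma\in(0,1]$ and $p>q$. Let $A_\pm$ be an $\eta$-pair at scale $\Gamma$ with*

$$c_1h^2\sigma\eta>6\lambda.\tag{8}$$

*Then there are vectors $\xi_1,\dots,\xi_M\in\{\pm1\}^{p-q}$, with $M\le12\lambda^{-2}\log(2p)$, and balanced data sets $D,D_{q+1},\dots,D_p$ with the following properties.*

*a). They have a common size $m=O_t(|A_+|h^{-2}\lambda^{-3}\log p)$ and a common $\lambda_{max}$, with $t\lambda_{max}\le\lambda<\lambda_{max}$.*

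*b). In $D$, the first $q$ features have $\sigma_j\ge0.9$, and the others are null with $\sigma_j=\sigma$. Some solution has the same support as ${\bf v}$.*

*c). In $D_j$, every solution has $\beta_j\ne0$.*

*d). A function $\psi$ has the same sum over $D$ and every $D_j$, provided that the pair matches the $2M$ functions ${\bf y}\mapsto\psi\big(b(\alpha{\bf y},\sigma\xi_r),b\big)$.*

## 5 The Threshold for $\ell_1$ Regularized Logistic Regression

We now combine the two preceding sections. Let $\ell=\log(\sigma/\lambda)$ and

$$k_-=\Big\lfloor\frac{\kappa(t)}{\pi\lambda}\big(\ell-3\log\ell\big)\Big\rfloor,\qquad k_+=\Big\lceil\frac{\kappa(t)}{\pi\lambda}\Big(\ell+50\log\log\frac1\lambda\Big)\Big\rceil.$$

**Theorem 8.** *For each $t\in(0,1)$ there is a constant $C$ such that the following holds whenever $0<C\lambda\le\sigma\le1$.*

*a). There is a safe rule of order $k_+$ that, on every data set with $\lambda\ge t\lambda_{max}$, discards every feature with $\sigma_j\le\sigma$ and $|G_j|\le\big(1-1/\log\frac1\lambda\big)\lambda$.*

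*b). For every $p\ge3$, there is a balanced data set with $t\lambda_{max}\le\lambda<\lambda_{max}$ and $m\le C\lambda^{-9}\log p$ in which $p-2$ features are null with standard deviation $\sigma$, yet every safe rule of order $k_-$ discards nothing.*

*c). Let $\sigma$ be rational and $p>q\ge1$. Consider any safe rule with $N$ sums, where*

$$1\le N\le(\lambda^5q)^{k_-+1}/\log(2p).$$

*There is a balanced data set with $t\lambda_{max}\le\lambda<\lambda_{max}$ that has $p-q$ null features of standard deviation $\sigma$, none of which the rule discards.*

*Proof.* Taking $C$ large makes $\ell$, $B$ and $k_-$ as large as we wish, and $\lambda$ as small as we wish.

a). Discard feature $j$ when $|G_j(D')|<\lambda$ for every $D'\equiv_{k_+}D$. This rule has order $k_+$, and it is safe by (R1). Let $\varepsilon=1/\log\frac1\lambda$ and $\eta=\varepsilon\lambda/(8\sigma)$. For small $\lambda$, we have $e^{-B/4}\le\eta\le\frac18$ and $\lceil\log(B/\eta)\rceil\le3\log\frac1\lambda$. Since $1+15\pi<50$, Theorem 3 applies with $k=k_+$. For the features in question, it gives $|G_j(D')|\le(1-\varepsilon/2)\lambda$.

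b). Take $k=k_-$, $h=1/\lceil\ell\rceil$ and $\Gamma=(1-3h)B$. Since $(1-3h)^{-1}\le1+5h$, we have $\pi k/\Gamma\le\ell-3\log\ell+5$. By (6),

$$\eta_0\ge\tfrac14e^{-4\pi-5}\,\ell^3\lambda/\sigma.$$

For large $\ell$, it follows that $\eta_0\ge\lambda$ and that (8) holds with $\eta=\eta_0/4$.

Apply Lemma 7 to the pair from Lemma 5. By part d), $D_j\equiv_kD$ for every $j>2$, so a rule of order $k$ makes the same decisions on $D$ and $D_j$. By part c), a safe rule must keep feature $j$. It must also keep the first two features, by part b). Finally, $|A_+|=O(\ell^3\lambda^{-5})$, so $m=O_t(\ell^5\lambda^{-8}\log p)$.

c). Keep the same $k,h,\Gamma$, and let $n=2\lceil\lambda^{-4}\rceil$. Then $(4\Gamma/\eta_0)^2\le n\le4\lambda^{-4}$, and the assumption on $N$ gives $q\ge\lambda^{-5}\ge n$. The vectors $\xi_r$ in Lemma 7 are chosen independently of the pair. Part d) therefore specifies $N'=2MN$ rational-valued functions to be matched. For small $\lambda$ and $k\ge12$,

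$$(N'+1)(n/q)^{k+1}\le36\lambda^{-2}(4\lambda)^{k+1}\le\lambda^4\le\big(\eta_0/(2\Gamma)\big)^2.$$

Lemma 6 supplies the pair, and we conclude as in part b). ∎

Let $k^*$ be the least order that suffices, for all $p$, to safely discard every null feature whenever $\lambda\ge t\lambda_{max}$. Let $N^*(p)$ be the least number of sums that suffices for the same task with $p$ features.

**Corollary 9.** *Fix $t$. As $\lambda\to0$, each of the three quantities*

$$k^*,\qquad\liminf_{p\to\infty}\frac{\log N^*(p)}{\log p},\qquad\limsup_{p\to\infty}\frac{\log N^*(p)}{\log p}$$

*equals $\dfrac{\kappa(t)}{\pi\lambda}\Big(\log\dfrac1\lambda+O\big(\log\log\tfrac1\lambda\big)\Big)$.*

*Proof.* Take $\sigma=1$ and $q=\lfloor p/\log p\rfloor$ in Theorem 8. A rule of order $k$ uses $2\binom{p+k}{k}$ sums. Hence all three quantities lie in $[k_-+1,k_+]$. ∎

With this choice of $q$, the fraction of inactive features discarded in part c) tends to zero. The examples do not rely on unequal scaling: for $\sigma=1$, every feature has standard deviation between $0.9$ and $1$. Part b) also applies when $p\gg m$.

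## 6 Comparison with Slores and Later Rules

For rules of fixed order, the room for improvement can be bounded by explicit constants.

**Theorem 10.** *Fix $t\in(0,1)$, $k\ge2$ and $\varrho>4/(1-t)$. For every sufficiently small $\lambda$, there is a balanced data set with $\lambda=t\lambda_{max}$ that has a null feature of standard deviation $\varrho\lambda$ which no safe rule of order $k$ discards.*

Consider balanced data with $\lambda=t\lambda_{max}$, and put

$$H=\log2+\tfrac t2\log\tfrac t2+(1-\tfrac t2)\log(1-\tfrac t2)=\sum_{a\ge1}\frac{(1-t)^{2a}}{2a(2a-1)}\le(1-t)^2\log2.$$

The Slores ball has center $\theta_0$ and squared radius $mH/2$ [1, Theorem 2]. The SFER ball is the RYU ball for the primal point $0$ and the dual point $t\theta_0$. It has center $\frac{1+t}2\theta_0$ and squared radius $m\big(H/4-(1-t)^2/16\big)$ [7, Theorem 4.1 and Proposition 4.9].

Together with $\langle\theta,{\bf b}\rangle=0$, either ball discards a null feature whenever $\sigma_j/\lambda<\sqrt m/r$, where $r$ is its radius. As $\lambda\to0$, Theorem 10 limits the possible improvement of these thresholds to the factors

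$$\frac{\sqrt{8H}}{1-t}<2.36\quad\text{for Slores},\qquad\sqrt{\frac{4H}{(1-t)^2}-1}<1.34\quad\text{for SFER}.$$

The second factor tends to $1$ as $t\to1$.

**Table 1.** Thresholds on $\sigma_j/\lambda$ for discarding null features, and the constant in Corollary 9.

| $t$ | Slores ball | SFER ball | Upper limit at any fixed order | $\kappa(t)/\pi$ |
|---|---|---|---|---|
| 0.1 | 2.01 | 3.70 | 4.44 | 0.0886 |
| 0.5 | 3.91 | 7.65 | 8.00 | 0.0874 |
| 0.9 | 19.98 | 39.93 | 40.00 | 0.0287 |

## 7 Conclusions

We have determined, to leading order, the degree of moments and the exponent of the number of sums needed for safe screening of sparse LR. In the worst case, any fixed order improves on Slores only by a small constant factor.

The results concern information rather than running time. The rule in Theorem 8a) is not claimed to be efficient, and its lower-order constants are not optimized. Theorem 8c) places no bound on the sample size. Rules that revisit the data with a better iterate, such as dynamic Gap Safe screening, fall outside the model, as do summaries that are not sums. A natural next question is how the exponent falls when a few adaptive rounds of sums are allowed.

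# Appendix

We write $T_d$ for the Chebyshev polynomial of degree $d$, and $\|\mu\|$ for the total mass of $|\mu|$. We use the classical expansion

$$\phi(z)=\sum_{r\text{ odd}}\frac1{z-\mathrm i\pi r},\tag{9}$$

in which the terms $r$ and $-r$ are summed together.

For odd $n$, let $S_n(x)=\sin(n\arcsin x)/(nx)$. This is an even polynomial of degree $n-1$, with only real zeros and with $S_n(0)=1$. It satisfies

$$|S_n(x)|\le\min\{1,1/(n|x|)\}\ \text{ on }[-1,1],\qquad S_n(\mathrm iy)\ge1\ \text{ for real }y.\tag{10}$$

## A Proof of Lemma 1

Assume $\beta\ne0$. Let $\theta=\theta^*_\lambda$ and $u_i=b_iz({\bf x}_i)=\log\frac{1-\theta_i}{\theta_i}$. By (2) and the definition of $\lambda_{max}$,

$$\tfrac1m\langle\theta,{\bf u}\rangle=\lambda\|\beta\|_1,\qquad\tfrac1m\langle\theta_0,{\bf u}\rangle\le\lambda_{max}\|\beta\|_1.$$

Thus $\langle\theta-t\theta_0,{\bf u}\rangle\ge0$.

For $a\in[0,1]$, the function $(y-a)\log\frac{1-y}y$ is concave on $(0,1)$, since its second derivative is $-\frac{y(1-a)+a(1-y)}{y^2(1-y)^2}$. Replace $\theta$ by its average within each class, and update ${\bf u}$ accordingly. By Jensen's inequality, neither $\langle\theta,{\bf u}\rangle$ nor $\langle\theta-t\theta_0,{\bf u}\rangle$ decreases.

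The averaged vector is orthogonal to ${\bf b}$, so it equals $\rho\theta_0$ for some $\rho>0$. With $\nu=m^+m^-/m^2\le\frac14$, we obtain

$$0<\lambda\|\beta\|_1\le\rho\Lambda,\qquad(\rho-t)\Lambda\ge0,\qquad\text{where }\ \Lambda=\nu\log\Big(1+\frac{1-\rho}{\rho^2\nu}\Big).$$

Hence $t\le\rho<1$. For such $\rho$, $\Lambda$ increases with $\nu$, so $\Lambda\le\frac12\log\frac{2-\rho}\rho$. By (3), $\lambda\|\beta\|_1\le\kappa$. ∎

## B Proof of Lemma 2

If $|c|>2B$, the constant $Q=\operatorname{sign}(c)/2$ has error at most $e^{-B}\le\eta e^{-L}$. We may therefore assume that $|z|\le3B$ on the interval.

We use a polynomial version of Ingham's product of sinc functions [13]. Let $n_l$ be the least odd integer with $n_l\ge3eB/l$, and set

$$K(z)=\prod_{l=1}^LS_{n_l}\big(z/(3B)\big).$$

Then $\deg K\le3eB(1+\log L)+L$. By (10), $K\ge1$ on the imaginary axis, and the $l$th factor has modulus at most $1/e$ when $l\le|z|\le3B$. Using (1),

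$$|K(z)|\le e^{-\min\{\lfloor|z|\rfloor,L\}}\le4e\,\phi'(z)+e^{-L}\qquad(-3B\le z\le3B).\tag{11}$$

Let $d=\lceil(B/\pi+1)\log(24/\eta)\rceil$ and $\omega(z)=K(z)\,T_d((z-c)/B)$. Writing a complex number as $w=\cos(a+\mathrm ia')$ shows that

$$|T_d(w)|\ge\sinh(d|a'|)\ge\sinh\big(d\operatorname{arsinh}|\operatorname{Im}w|\big).$$

The ratio $\sinh(da)/\sinh a$ is nondecreasing for $a>0$, and $\operatorname{arsinh}x\ge x/(1+x)$. Hence, for odd $r$,

$$|\omega(\mathrm i\pi r)|\ge|r|\sinh\big(d\operatorname{arsinh}(\pi/B)\big)\ge11|r|/\eta.$$

Define

$$R(z)=\omega(z)\sum_{r\text{ odd}}\frac1{(z-\mathrm i\pi r)\,\omega(\mathrm i\pi r)},\qquad Q=\phi-R.$$

By (9), $Q$ is the symmetric sum of the polynomials $\big(1-\omega(z)/\omega(\mathrm i\pi r)\big)/(z-\mathrm i\pi r)$. It is a pointwise limit of real polynomials of degree less than $\deg\omega$, so it is such a polynomial.

For real $z$ with $|z-c|\le B$,

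$$|R(z)|\le|K(z)|\,\frac\eta{11}\sum_{r\text{ odd}}\frac1{\pi r^2}\le\frac{\eta}{11}|K(z)|.$$

Since $4e<11$, (11) gives the error bound. The degree bound follows by adding $d$ and $\deg K$, and using $L+\log\frac1\eta\le B$. ∎

## C Proof of Lemma 4

Let $n$ be the least odd integer with $n\ge\Gamma$, and put $K=S_n^3$. Let $d$ be the least even integer with $d\ge k+3n$. Then $d\le k+4\Gamma$. With $s_1,\dots,s_d$ the zeros of $T_d$, define

$$\mu=\sum_l\frac{K(s_l)}{T_d'(s_l)}\,\delta_{s_l}.$$

For a polynomial $F$ of degree less than $d$, partial fractions give

$$\frac{F(w)}{T_d(w)}=\sum_l\frac{F(s_l)}{T_d'(s_l)(w-s_l)}.\tag{12}$$

If $\deg F\le d-2$, multiplying by $w$ and letting $w\to\infty$ gives $\sum_lF(s_l)/T_d'(s_l)=0$. Thus $\mu$ annihilates polynomials of degree at most $k$.

By (9) and (12),

$$\int\phi(\Gamma s)\,d\mu=-\frac1\Gamma\sum_{r\text{ odd}}\frac{K(\mathrm i\pi r/\Gamma)}{T_d(\mathrm i\pi r/\Gamma)}.$$

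We have $K(\mathrm iy)\ge1$ and $T_d(\mathrm iy)=(-1)^{d/2}\cosh(d\operatorname{arsinh}y)$, so all terms have the same sign. The terms $r=\pm1$ show that the integral has modulus at least $\frac2\Gamma e^{-\pi d/\Gamma}$.

Next, $|T_d'(s_l)|\ge d$, and the $l$th positive zero is $\sin\frac{(2l-1)\pi}{2d}\ge\frac ld$. By (10),

$$(1+\Gamma|s|)\,|K(s)|\le2\min\{1,(\Gamma s)^{-2}\}.$$

Comparing the resulting sum with an integral,

$$\int(1+\Gamma|s|)\,d|\mu|\le\frac4d\sum_{l\ge1}\min\Big\{1,\Big(\frac d{\Gamma l}\Big)^2\Big\}\le\frac8\Gamma.$$

Normalizing $\mu$, and changing its sign if needed, completes the proof. ∎

## D Proof of Lemma 5

We begin with an observation that is also used in Appendix E. Suppose that a signed measure $\mu_1$ satisfies

$$\int\phi(\Gamma s)\,d\mu_1\ge\tfrac{15}{16}\eta_0,\qquad\int(1+\Gamma|s|)\,d|\mu_1|\le\tfrac{17}{16}.\tag{13}$$

Since $|\phi|\le\frac12$ and $|s|\le1$, every $\mu_2$ with $\|\mu_2-\mu_1\|\le\eta_0/(2\Gamma)$ satisfies

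$$\int\phi(\Gamma s)\,d\mu_2>\tfrac12\eta_0,\qquad\int(1+\Gamma|s|)\,d|\mu_2|<2.\tag{14}$$

If $\mu_2$ has total mass zero and a positive multiple of it has integer weights, the positive and negative parts of that multiple form an $\frac{\eta_0}4$-pair.

To repair rounding errors, we use a classical construction with self-reciprocal polynomials.

*Claim. If $a_1,\dots,a_k$ are real and $\sum_j|a_j|\le\frac12$, there are $y_1,\dots,y_{k+1}\in[-1,1]$ with $2\sum_lT_j(y_l)=a_j$ for $1\le j\le k$.*

Let $F$ be the Taylor polynomial of degree $k$ of $\exp(-\sum_ja_jw^j/j)$. On the closed unit disk, $|F-1|\le e^{1/2}-1<1$. The function $w^{2k+2}F(1/w)/F(w)$ is therefore analytic there. It has modulus one on the circle and vanishes at $0$, so its modulus is less than one inside.

Hence $P(w)=F(w)+w^{2k+2}F(1/w)$ has no zero inside the disk. Being palindromic, it has none outside. Since $P(\pm1)=2F(\pm1)\ne0$, its zeros are $k+1$ conjugate pairs $e^{\pm\mathrm i\tau_l}$. The first $k$ Taylor coefficients of $\log P$ and $\log F$ agree, which gives $2\sum_l\cos j\tau_l=a_j$. Taking $y_l=\cos\tau_l$ proves the claim.

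Now let $d=k+4\Gamma$ and $Z=18\Gamma d^3/\eta_0$, and take $\mu$ from Lemma 4. Round the weights of $Z\mu$ to the nearest integers. Restore total mass zero by adding an integer multiple of $\delta_0$. The result $\mu'$ satisfies $\|\mu'-Z\mu\|\le d$.

Put $r=4k\lceil d\rceil$ and $a_j=-\frac2r\int T_j\,d\mu'$, so that $|a_j|\le1/(2k)$. Apply the claim to $(a_j)$ and to the zero vector, obtaining points $y_l$ and $y_l^0$. Then

$$\mu''=\mu'+r\sum_l(\delta_{y_l}-\delta_{y_l^0})$$

has integer weights and annihilates $T_0,\dots,T_k$. Since $k\lceil d\rceil\le d^2$ and $k+1\le d$,

$$\|\mu''-Z\mu\|\le d+2r(k+1)\le9d^3=Z\eta_0/(2\Gamma).$$

Thus $\mu''/Z$ satisfies (14), and $\|\mu''\|<2Z$. The map $s\mapsto(s,s)$ gives the required pair. ∎

## E Proof of Lemma 6

We identify signed measures on $\{\pm1\}^q$ with their densities relative to the uniform probability measure. For $\mu$ from Lemma 4, let

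$$\Psi_{\bf v}({\bf y})=\int\prod_{l=1}^q(1+\tau v_ly_l)\,d\mu(\tau).$$

For fixed $\tau$, the product is a probability density under which $s({\bf y})$ has mean $\tau$ and variance at most $1/n$. Since $\|\mu\|\le1$, $\phi'\le\frac14$ and $\Gamma/\sqrt n\le\eta_0/4$, every $\Psi_{\bf v}$ satisfies (13).

The Fourier coefficient of $\Psi_{\bf v}$ at $I\subseteq\{1,\dots,q\}$ is

$$\Big(\int\tau^{|I|}\,d\mu\Big)\prod_{l\in I}v_l.$$

The integral vanishes for $|I|\le k$ and has modulus at most one otherwise.

Choose the support of ${\bf v}$ uniformly among sets of size $n$, and choose its signs independently and uniformly. Distinct products $\prod_{l\in I}v_l$ are then orthogonal, with second moments at most $(n/q)^{|I|}$. By Parseval's identity, every $F$ with $\|F\|_2=1$ satisfies

$$\mathbb E_{\bf v}\langle\Psi_{\bf v},F\rangle^2\le(n/q)^{k+1}.$$

Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{1,F_1,\dots,F_{N'}\}$. Summing over an orthonormal basis of $U$ shows that, for some ${\bf v}$,

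$$\|\Pi\Psi_{\bf v}\|_1^2\le\|\Pi\Psi_{\bf v}\|_2^2\le(N'+1)(n/q)^{k+1}\le\big(\eta_0/(2\Gamma)\big)^2.$$

Hence $\Psi_{\bf v}-\Pi\Psi_{\bf v}$ lies in $U^\perp$ and satisfies (14). The subspace $U^\perp$ is defined by rational equations, so its rational points are dense in it. Because (14) is strict, some rational point satisfies it too. Clearing denominators gives the pair. ∎

## F Proof of Lemma 7

### F.1 The first $q$ features

Let $\gamma=(1-2h)B$, so that $\alpha\gamma=\Gamma$ and $\alpha\le1-h$. Let $A=A_+\cup A_-$, and let $V$ be the average of $1+\Gamma|s|$ over $A$. Put $\delta=1/\lceil V/(c_1h)\rceil$. Then

$$c_1h/2\le\delta V\le c_1h\le\kappa h.\tag{15}$$

Since $n$ is even, there is a vector $\zeta\in\{\pm1\}^q$ orthogonal to ${\bf v}$. For a parameter $a\in[0,(1-h)u_t]$, form a multiset $Y$ with three parts:

1. The points $\alpha{\bf y}$, for ${\bf y}\in A$.
2. For each ${\bf y}\in A$, $2/h$ copies of $\alpha\big[s({\bf y}){\bf v}+\frac h2(s({\bf y}){\bf v}-{\bf y})\big]$.
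3. Equally many copies of the two points $\frac a\gamma{\bf v}\pm(1-\frac a\gamma)\zeta$, so that parts 1 and 2 make up a fraction $\delta$ of $Y$.

The multiplicities in part 3 are integers because $|A|$ is even. All points lie in the cube, since $\alpha(1+h)\le1$ and $a\le\gamma$.

Each point of part 1 and its companions in part 2 share one value of $s$, and their average is $s{\bf v}$. The same holds for part 3. Therefore, for every function $F$,

$$E_Y[F(s)\,{\bf y}]=E_Y[F(s)\,s]\,{\bf v}.\tag{16}$$

Write $u=\gamma s$. On part 3, $u=a$. On parts 1 and 2, the average of $|u|$ is $V-1$. By (15), the value of $E_Y[u\vartheta(u)]$ at $a=0$ is at most $\delta V\le(1-2h)\kappa$. At $a=(1-h)u_t$, it is at least

$$(1-\delta)(1-h)\kappa-\delta(V-1)\ge(1-h)\kappa-\delta V\ge(1-2h)\kappa.$$

By continuity, we can fix $a$ so that $E_Y[u\vartheta(u)]=(1-2h)\kappa=\lambda\gamma$. By (16),

$$E_Y[\vartheta(u)\,{\bf y}]=\lambda{\bf v}.\tag{17}$$

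For this $a$,

$$(1-\delta)a/2\ge(1-\delta)a\vartheta(a)\ge(1-3h)\kappa\ge\kappa/2.$$

Also $\vartheta(a)-t/2\ge\vartheta((1-h)u_t)-\vartheta(u_t)\ge hu_t\phi'(u_t)$. Hence

$$E_Y[(\vartheta(u)-t/2)u]\ge c_1h-\delta V\ge0.$$

Together with $E_Y[u\phi(u)]>0$, this gives

$$\lambda<\tfrac12E_Ys\le\lambda/t.\tag{18}$$

### F.2 The remaining features

Draw $\lceil4\lambda^{-2}\log(2p)\rceil$ independent uniform sign vectors, with coordinates indexed by $q+1,\dots,p$, and append their negatives. By Hoeffding's inequality and a union bound, some outcome $\xi_1,\dots,\xi_M$ satisfies

$$\sum_r\xi_r=0,\qquad\Big|\frac1M\sum_r\xi_{rj}\xi_{rl}\Big|\le\lambda\quad(j\ne l).\tag{19}$$

This choice does not depend on the pair.

Let $D$ consist of the samples $\big(b({\bf y},\sigma\xi_r),b\big)$, for all ${\bf y}\in Y$, $r\le M$ and $b=\pm1$. To obtain $D_j$, make one change for each $r$: replace part 1 of $Y$ by two copies of $\alpha A_+$ if $\xi_{rj}=1$, and by two copies of $\alpha A_-$ otherwise. Part d) is immediate.

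Exactly half of the $\xi_{rj}$ equal $1$. Thus $D$ and $D_j$ have the same multiset of pairs $({\bf y},b)$. In both data sets, the last $p-q$ features are orthogonal to $\theta_0=\frac12{\bf 1}$. By (16), both have $\lambda_{max}=\frac12E_Ys$. Their common size is

$$m=2M|Y|=2M|A|(1+2/h)/\delta.$$

Part a) now follows from (15), (18) and $V\le1+\Gamma$.

In $D$, consider the problem restricted to the first $q$ features, at any penalty. Its dual solution depends only on $({\bf y},b)$, so by (19) it is orthogonal to the other features. By (2), it is also the dual solution of the full problem. Those features are therefore null.

By (17), $\beta=(\gamma{\bf v}/n,0)$ and $c=0$ satisfy (2) in $D$. All features have mean zero. The last $p-q$ have variance $\sigma^2$, and the first $q$ have variance at least $(1-\delta)(1-a/\gamma)^2\ge0.81$. This proves part b).

Evaluate the same $(\beta,c)$ on $D_j$. The intercept condition and the first $q$ correlations are unchanged. The correlation of a feature $l>q$ is

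$$-\sigma\Lambda\cdot\frac1M\sum_r\xi_{rj}\xi_{rl},\qquad\text{where }\ \Lambda=\frac1{|Y|}\Big(\sum_{A_+}\phi(\Gamma s)-\sum_{A_-}\phi(\Gamma s)\Big).$$

By (7) and (15),

$$1\ge\Lambda\ge\frac{\eta V\delta}{1+2/h}\ge\frac{c_1h^2\eta}6.$$

For $l\ne j$, the correlation has modulus at most $\lambda$, by (19). So $(\beta,c)$ solves the problem on $D_j$ with feature $j$ deleted. For $l=j$, the modulus is $\sigma\Lambda>\lambda$, by (8). Part c) follows from (R2). ∎

## G Proof of Theorem 10

Multiplying $\lambda$ and all entries by the same positive factor preserves the dual solution and the equality of moments. It therefore suffices to construct an example with $\lambda=1$ and no bound on the entries.

Let $\mu_0=\delta_1-\delta_0$ and $\nu_0=\delta_1-\delta_{-1}$. Let $L_1,\dots,L_{k+1}$ be the Lagrange basis for the nodes $1,\dots,k+1$. For every polynomial $F$ of degree at most $k$,

$$F(x)-F(x')=\sum_l\big[L_l(x/R)-L_l(x'/R)\big]F(lR).$$

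For $x,x'\in\{0,\pm1\}$ and a positive integer $R$, the weights are rational and of size $O_k(1/R)$.

Let $n$ be a large integer. Taking $R=n^2$ gives a signed measure $\mu_1$ with the same moments as $\mu_0$ up to order $k$. Taking $R=n$, and then passing to the odd part, gives such a measure $\nu_1$ for $\nu_0$. On pairs $(y,w)$, define

$$\omega=|\mu_0|\otimes|\nu_0|+|\mu_1|\otimes|\nu_1|,\qquad\omega'=\omega+\mu_0\otimes\nu_0-\mu_1\otimes\nu_1.$$

These measures are nonnegative, have rational weights, and have equal moments up to order $k$. Moreover,

$$\int(1+|y|+w^2)\,d(|\mu_1|\otimes|\nu_1|)=O_k(1/n).\tag{20}$$

Form $D$ and $D'$ from the samples $\big(b(\alpha_1y,\alpha_2w),b\big)$, $b=\pm1$, with multiplicities given by a common integer multiple of $\omega$ and $\omega'$. Then $D\equiv_kD'$. Choose $\alpha_1,\alpha_2>0$ so that $\lambda_{max}=1/t$ and $\sigma_2=\varrho$. By (20), $\alpha_1\to4/t$ and $\alpha_2\to\varrho$ as $n\to\infty$. Since $\omega$ is invariant under $w\mapsto-w$, the second feature is null in $D$.

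Apart from the atoms controlled by (20), $\omega'$ has equal mass at $(1,1)$ and $(0,-1)$. Delete the second feature of $D'$. The solution then has intercept zero and margins $\gamma y$, where

$$\alpha_1E_{D'}[y\,\vartheta(\gamma y)]=1.$$

By (20), $\vartheta(\gamma)\to t/2$. The correlation of the deleted feature therefore satisfies

$$\alpha_2E_{D'}[w\,\vartheta(\gamma y)]\longrightarrow\frac\varrho2\Big(\frac t2-\frac12\Big)=-\frac{\varrho(1-t)}4<-1.$$

For large $n$, (R2) shows that the second feature is active in $D'$. A safe rule of order $k$ must therefore keep it in $D$. ∎
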